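# A DIRECT PROOF OF THE FEASIBILITY BOUND FOR SAFE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trust region methods judge a new policy with data from an old one, and in safe reinforcement learning (RL) the resulting error determines how much safety an update can lose. Feasible policy optimization (FPO) controls this error through a two-sided bound on the constraint decay function. The existing proof uses an auxiliary decision process and eight lemmas to compare the state distributions of the two policies. We show that this comparison can be omitted. The expected advantage equals a temporal difference of the gap between the two constraint decay functions, and the bound follows by telescoping that gap along the old policy. The proof takes a few lines, keeps the original constant, and works on general state and action spaces. We also give a short proof of FPO's shared solution theorem and show that the constant in the bound is optimal.

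## 1 INTRODUCTION

Policy optimization in RL replaces the performance of a candidate policy by a surrogate that can be estimated before the candidate is run. For discounted returns, the analysis of constrained policy optimization (CPO) bounds the error of this surrogate by an average divergence between the policies (Achiam et al., 2017). State-wise safety can instead be measured by the constraint decay function (CDF), which depends only on the time of the first violation.

The FPO paper (Anonymous, n.d.) proves two theorems in this setting. Theorem 1 says that its two region-wise problems have a common solution. Theorem 2, its main technical result, extends the CPO bound to the CDF. The proof of Theorem 2 builds an absorbing copy of the decision process and transfers three quantities between the two copies. It then derives a performance difference formula under the new policy and compares two state distributions through a matrix inverse identity.

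In this paper, we prove Theorem 2 without introducing the state distribution of the new policy. Let $g$ be the new CDF minus the old one. The expected advantage is $g$ minus its discounted one-step prediction under the new policy. If the prediction were made under the old policy, the surrogate would telescope exactly to $g$. Changing the policy for that single step costs one total variation term, and this accounts for the whole error. We also prove Theorem 1, so that both results are covered. Neither proof invokes a lemma of FPO or an earlier policy improvement bound.

## 2 RELATED WORK

**Comparison of state distributions** Policy improvement bounds usually start from the performance difference identity of Kakade & Langford (2002). Schulman et al. (2015) control the resulting distribution shift by coupling, Achiam et al. (2017) by a matrix inverse identity, and Dai & Gluzman (2021) by ergodicity coefficients. FPO follows Achiam et al. Its proof can be shortened by sending violating states to a cost-free terminal state and quoting CPO, which is the shortest route we know from earlier results. That route still contains CPO's performance difference identity, its identity for the difference of two inverses, and its $\ell_1$ bound between state distributions. Our proof needs neither the reduction nor these three results.

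**Comparison of value functions** The closest work in spirit is that of Tang et al. (2020), who expand a difference of action-value functions around the old policy with an exact remainder. Their improvement bound uses the maximum policy distance and requires it to be small. Qi et al. (2026) bound an exact finite-horizon remainder by an average divergence times the maximum reward. Our ingredients are classical: the residual estimate for a contraction (Denardo, 1967) and the telescoping sum used by Kakade & Langford and in Lemma 1 of CPO. The saving comes from applying both to the same function $g$. Algebraically, this evaluates CPO's remainder on functions instead of distributions.

**Combination of policies** Region-wise improvement and the CDF recursion appear in feasible policy iteration (Yang et al., 2023). FPO proves its shared solution theorem by joining two policies along a forward invariant reachable set. We retain its use of invariance, but join the policies by the policy switching rule of Chang et al. (2004), whose short argument we reproduce.

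## 3 PRELIMINARIES

### 3.1 PROBLEM STATEMENT

Consider a Markov decision process (MDP) with Borel state and action spaces $\mathcal X\subseteq\mathbb R^n$ and $\mathcal U\subseteq\mathbb R^m$, transition kernel $P$, initial distribution $d_{\rm init}$, and discount factor $\gamma\in(0,1)$. Policies are stationary Markov kernels, all functions are measurable, and $\|\cdot\|$ is the supremum norm. The expected discounted reward is $V^\pi$.

The safety constraint is $h(x)\le0$. Write $c(x)=\mathbb I[h(x)>0]$, and let $N=\inf\{t\ge0:c(x_t)=1\}$ be the time of the first violation.

### 3.2 FEASIBILITY FUNCTION AND PREFIX STATE DISTRIBUTION

**Definition 1** (CDF and feasible region). *With $\gamma^\infty=0$, let*
$$F^\pi(x)=\mathbb E_\pi[\gamma^N\mid x_0=x],\qquad \mathrm X^\pi=\{x:F^\pi(x)=0\}.$$

Thus $\mathrm X^\pi$ consists of the states from which $\pi$ almost surely never violates the constraint.

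**Definition 2** (Prefix state distribution). *The measure $d_0^\pi(\cdot|x)$ is*
$$d_0^\pi(B|x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(x_t\in B,\ N\ge t\mid x_0=x).$$

Its mass may be less than one. As in FPO, $\mathbb E_{d_0^\pi(\cdot|x)}$ denotes the unnormalized integral. For bounded $f$, put
$$K_\pi f(y)=(1-c(y))\,\mathbb E_{u\sim\pi(\cdot|y),\,y'\sim P(\cdot|y,u)}[f(y')].$$
This operator is linear and monotone, and $\|K_\pi f\|\le\|f\|$. In terms of it, the two definitions give
$$F^\pi=c+\gamma K_\pi F^\pi, \tag{1}$$
$$\mathbb E_{d_0^\pi(\cdot|x)}[f]=(1-\gamma)\sum_{t\ge0}\gamma^tK_\pi^tf(x). \tag{2}$$
For (1), note that $N=0$ if $c(x_0)=1$, and otherwise $N$ is one plus the violation time counted from $x_1$. For (2), the Markov property gives $K_\pi^tf(x)=\mathbb E_\pi[f(x_t)\prod_{s<t}(1-c(x_s))\mid x_0=x]$, and the product is $\mathbb I[N\ge t]$.

## 4 METHODS

The theorems are numbered as in FPO. Their proofs are independent of each other.

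### 4.1 REGION-WISE POLICY OPTIMIZATION

Given a policy $\pi_k$, FPO poses the two problems
$$\max_\pi\int_{\mathrm X^{\pi_k}}V^\pi\,\mathrm d d_{\rm init}, \tag{3}$$
$$\min_\pi\int_{\mathcal X\setminus\mathrm X^{\pi_k}}F^\pi\,\mathrm d d_{\rm init}, \tag{4}$$
each subject to
$$\int_{\mathrm X^{\pi_k}}F^\pi\,\mathrm d d_{\rm init}\le0. \tag{5}$$
As in FPO, the problems are taken to be well defined and to have optimal solutions, denoted $\pi_{\rm in}$ and $\pi_{\rm out}$.

**Theorem 1.** *Problems (3) and (4) have a common optimal solution.*

*Proof Sketch.* At each state, follow whichever of $\pi_{\rm in}$ and $\pi_{\rm out}$ has the smaller CDF, with ties going to $\pi_{\rm in}$. The resulting CDF is at most both of theirs, and trajectories starting in $\mathrm X^{\pi_{\rm in}}$ are those of $\pi_{\rm in}$. Appendix A.1 gives the details. □

### 4.2 FEASIBILITY FUNCTION BOUNDS

Fix an old policy $\pi$ and a new policy $\tilde\pi$. The feasibility advantage, its mean under $\tilde\pi$, and the policy distance are
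$$A_F^\pi(y,u)=\mathbb E_{y'\sim P(\cdot|y,u)}\big[c(y)+(1-c(y))\gamma F^\pi(y')-F^\pi(y)\big],$$
$$a(y)=\mathbb E_{u\sim\tilde\pi(\cdot|y)}[A_F^\pi(y,u)],\qquad D(y)=\tfrac12\int_{\mathcal U}|\tilde\pi-\pi|(\mathrm du|y).$$

**Theorem 2.** *Let $L(x)=\mathbb E_{d_0^\pi(\cdot|x)}[a]$ and $\epsilon=\|a\|$. For all policies $\pi,\tilde\pi$ and all $x\in\mathcal X$,*
$$\left|F^{\tilde\pi}(x)-F^\pi(x)-\frac{L(x)}{1-\gamma}\right|\le\frac{2\gamma\epsilon}{(1-\gamma)^2}\,\mathbb E_{d_0^\pi(\cdot|x)}[D]. \tag{6}$$
*When $\tilde\pi=\pi$, the CDF difference, $L$, and the right side all vanish.*

Here $L$, $\epsilon$, and $D$ are FPO's $L^\pi_{\tilde\pi}$, $\epsilon_F^{\tilde\pi}$, and $D_{TV}(\tilde\pi\|\pi)$, so (6) is exactly its pair of inequalities.

*Proof Sketch.* The gap $g=F^{\tilde\pi}-F^\pi$ satisfies $a=g-\gamma K_{\tilde\pi}g$, so $\|g\|\le\epsilon/(1-\gamma)$. Replacing $K_{\tilde\pi}$ by $K_\pi$ changes $a$ by at most $2\gamma\|g\|D$ and makes the sum (2) telescope to $(1-\gamma)g(x)$. Appendix A.2 writes out these steps. □

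The proof gives slightly more. Both CDFs equal one at violating states and lie in $[0,\gamma]$ elsewhere, so $\|g\|\le\gamma$. By inequality (9) below, $\epsilon$ in (6) can therefore be replaced by $\min\{\epsilon,\gamma(1-\gamma)\}$.

FPO calls the bound tight because it is exact at $\tilde\pi=\pi$. Its constant is also the best possible.

**Proposition 1.** *For every $\gamma\in(0,1)$, each of the two one-sided bounds in (6) fails for some MDP if $2\gamma/(1-\gamma)^2$ is replaced by a smaller constant.*

*Proof Sketch.* Let the policies differ in their choice between two states at which $g$ takes opposite values of nearly maximal size. Appendix A.3 does this with four states. □

## 5 CONCLUSION

The CDF bound of FPO follows from one Bellman equation, a one-step total variation estimate, and one telescoping sum. Working with the gap between the two CDFs removes the auxiliary MDP, the matrix inverses, and the comparison of state distributions. The constant is unchanged and cannot be improved.

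## REFERENCES

J. Achiam, D. Held, A. Tamar, and P. Abbeel. Constrained policy optimization. *ICML*, 2017. arXiv:1705.10528.

Anonymous. Feasible policy optimization for safe reinforcement learning. Manuscript, n.d.

H. S. Chang, R. Givan, and E. K. P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 14, 2004.

J. G. Dai and M. Gluzman. Refined policy improvement bounds for MDPs. arXiv:2107.08068, 2021.

E. V. Denardo. Contraction mappings in the theory underlying dynamic programming. *SIAM Review*, 9, 1967.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

P. Qi, X. Zhou, Z. Liu, T. Pang, C. Du, M. Lin, and W. S. Lee. Rethinking the trust region in LLM reinforcement learning. *ICML*, 2026. arXiv:2602.04879.

J. Schulman, S. Levine, P. Moritz, M. Jordan, and P. Abbeel. Trust region policy optimization. *ICML*, 2015. arXiv:1502.05477.

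Y. Tang, M. Valko, and R. Munos. Taylor expansion policy optimization. *ICML*, 2020. arXiv:2003.06259.

Y. Yang, Z. Zheng, S. E. Li, W. Xu, J. Liu, X. Zhan, and Y.-Q. Zhang. Feasible policy iteration for safe reinforcement learning. arXiv:2304.08845, 2023.

## A PROOFS

### A.1 PROOF OF SHARED SOLUTION THEOREM

*Proof of Theorem 1.* Let $m=\min\{F^{\pi_{\rm in}},F^{\pi_{\rm out}}\}$. Let $\sigma$ follow $\pi_{\rm in}$ where $F^{\pi_{\rm in}}=m$, and $\pi_{\rm out}$ elsewhere. By (1), $T_\pi f=c+\gamma K_\pi f$ is a monotone contraction with fixed point $F^\pi$. If $\sigma$ follows $\rho\in\{\pi_{\rm in},\pi_{\rm out}\}$ at $y$, then
$$T_\sigma m(y)=T_\rho m(y)\le T_\rho F^\rho(y)=m(y).$$
Hence $F^\sigma=\lim_jT_\sigma^jm\le m$. So $\sigma$ satisfies (5) and is optimal for (4).

On $\mathrm X^{\pi_{\rm in}}$ we have $\sigma=\pi_{\rm in}$. Almost surely $\pi_{\rm in}$ never leaves this set, since leaving would give a positive probability of violation. Thus $V^\sigma=V^{\pi_{\rm in}}$ there. By (5), this set contains $d_{\rm init}$-almost every point of $\mathrm X^{\pi_k}$, so $\sigma$ is optimal for (3). □

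**Remark.** The same proof covers any bounded nonnegative feasibility function that is the fixed point of a monotone contraction $T_\pi$, provided $T_\pi f(y)$ depends on $\pi$ only through $\pi(\cdot|y)$. This includes the cost value function.

Some structure beyond the correct zero set is necessary. Take two absorbing initial states, $s$ safe and $z$ violating, with actions $u\in\{0,1\}$ earning reward $u$ at $s$. Set $F^\pi(s)=0$ and $F^\pi(z)=1+\pi(1|s)$. Then (3) forces $\pi(1|s)=1$, while (4) forces $\pi(1|s)=0$.

### A.2 PROOF OF CDF BOUNDS

*Proof of Theorem 2.* Put $g=F^{\tilde\pi}-F^\pi$, which is bounded. By definition $a=c+\gamma K_{\tilde\pi}F^\pi-F^\pi$, and by (1) $c=F^{\tilde\pi}-\gamma K_{\tilde\pi}F^{\tilde\pi}$. Therefore
$$a=g-\gamma K_{\tilde\pi}g,\qquad\text{and so}\qquad \epsilon\ge(1-\gamma)\|g\|. \tag{7}$$
At each state, $K_\pi g$ and $K_{\tilde\pi}g$ average the same function of the action, bounded by $\|g\|$, under the two policies. Hence
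$$\big|(g-\gamma K_\pi g)-a\big|=\gamma\,|K_{\tilde\pi}g-K_\pi g|\le2\gamma\|g\|\,D. \tag{8}$$
Integrate against $d_0^\pi(\cdot|x)$. The integral of $a$ is $L(x)$. By (2), the integral of $g-\gamma K_\pi g$ telescopes to $(1-\gamma)g(x)$, because $\|\gamma^tK_\pi^tg\|\le\gamma^t\|g\|\to0$. Thus
$$\big|(1-\gamma)g(x)-L(x)\big|\le2\gamma\|g\|\,\mathbb E_{d_0^\pi(\cdot|x)}[D]. \tag{9}$$
Dividing by $1-\gamma$ and bounding $\|g\|$ by (7) gives (6). If $\tilde\pi=\pi$, then $g=a=D=0$. □

### A.3 PROOF OF OPTIMALITY OF THE CONSTANT

*Proof of Proposition 1.* Take states $s,v,w,z$ and actions $0,1$. Only $z$ violates the constraint. It is absorbing, and the two policies agree there. At $s$, action 0 leads to $v$ and action 1 leads to $w$. At $v$ and $w$, action 0 stays in place and action 1 leads to $z$. For $p\in(0,1)$, put
$$q=\frac{\gamma p}{1-\gamma+\gamma p},\qquad b=\frac{\gamma(1-\gamma)}{1-\gamma+\gamma p}.$$
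The first two rows below define the policies, and the others follow from (1) and (2).

| | $s$ | $v$ | $w$ |
|---|---|---|---|
| Probability of action 1 under $\pi$ | $0$ | $p$ | $0$ |
| Probability of action 1 under $\tilde\pi$ | $1-\gamma$ | $0$ | $p$ |
| $F^\pi$ | $\gamma q$ | $q$ | $0$ |
| $F^{\tilde\pi}$ | $\gamma(1-\gamma)q$ | $0$ | $q$ |
| $a$ | $-\gamma(1-\gamma)q$ | $-(1-\gamma)q$ | $\gamma p$ |
| $d_0^\pi$ started at $s$ | $1-\gamma$ | $b$ | $0$ |

Also $a(z)=D(z)=0$, and $\epsilon=\gamma p$ because $(1-\gamma)q\le\gamma p$. Let $R=F^{\tilde\pi}(s)-F^\pi(s)-L(s)/(1-\gamma)$ and $\bar D=\mathbb E_{d_0^\pi(\cdot|s)}[D]$. Then
$$R=q(\gamma-2\gamma^2+b),\qquad \bar D=(1-\gamma)^2+bp.$$
As $p\to0$, we have $q/\epsilon\to1/(1-\gamma)$ and $b\to\gamma$. Hence $R/(\epsilon\bar D)\to2\gamma/(1-\gamma)^2$, which settles the upper bound.

For the lower bound, exchange the destinations of the two actions at $s$. Now $F^\pi(s)=0$, $F^{\tilde\pi}(s)=\gamma^2q$, and $a(s)=\gamma(1-\gamma)q$. The prefix weights of $(s,v,w)$ are $(1-\gamma,0,\gamma)$, and $\epsilon$ is unchanged. Therefore
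$$R=q(2\gamma^2-\gamma)-\frac{\gamma^2p}{1-\gamma},\qquad \bar D=(1-\gamma)^2+\gamma p,$$
and $R/(\epsilon\bar D)\to-2\gamma/(1-\gamma)^2$. □
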